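# CLASSIFYING INDEPENDENT SUBSPACES WITH TWO-LAYER RELU NETWORKS: MARGIN MAXIMIZATION INVERTS THE NEAREST-SUBSPACE RULE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recent work on two lines and two hyperplanes suggests that training a two-layer ReLU network produces a subspace-distance classifier. Both geometries have a single nonzero principal angle. We show that unequal angles lead to a different classifier.

For unit-norm data filling any two subspaces that meet only at the origin, we solve the bias-free, infinite-width maximum-margin problem. If $P_\pm$ are the class projectors, the optimal rule is the sign of $x^\top(P_+-P_-)^\dagger x$, whereas the nearest-subspace rule is the sign of $x^\top(P_+-P_-)x$. For $K$ independent subspaces, the analogous network is optimal exactly when the normal spaces have coherence at most $1/(K-1)$.

We then study infinite-width gradient flow on the exponential loss, for two equally likely uniform classes of equal dimension. The initialization is symmetric, balanced, of any scale, and bounded away from the own-class normals. Without assuming convergence, we prove that the flow selects a subspace-distance classifier if and only if all principal angles are equal. On two planes it converges to the maximum-margin predictor. In any dimension it attains at least a fraction $\sqrt{1-1/T}$ of the maximum margin if every angle has multiplicity at least $T\ge2$. The last two guarantees hold up to arbitrarily small error, with high probability, for sufficiently wide finite networks trained on sufficiently many samples.

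## 1 INTRODUCTION

There are two classical ways to classify data that lie on a union of subspaces. The nearest-subspace rule compares the distances from the input to the classes. Sparse-representation classifiers write the input as a sum of contributions from the classes and keep the class that explains it best (Wright et al., 2009; Elhamifar & Vidal, 2011). For independent subspaces both are exact on the data, but they can differ greatly nearby. Which one does a trained network implement?

Anonymous (2027) addressed this question for two lines and two hyperplanes. Under balance and coverage conditions, neurons trained from small initialization end up normal to the opposite class, and the network compares weighted distances to the subspaces. Intermediate dimensions were left open.

General theory does not fill this gap. It gives stationarity for a margin problem (Lyu & Li, 2020), or global optimality under the hypothesis that the flow converges (Chizat & Bach, 2020; Petit et al., 2026). It also leaves the optimum itself unidentified.

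For lines and hyperplanes, each class has one relevant normal direction, so alignment nearly determines the classifier. In intermediate dimensions there is a sphere of normals, and the classifier depends on how training distributes mass over it. Write an input in the data span as $x=x_++x_-$ with $x_\pm\in S_\pm$. The function that we identify is

$$f^*(x)=\|x_+\|-\|x_-\|.$$

Its sign is the sparse-representation rule.

> *On two independent subspaces, margin maximization selects neurons that are **normal** to the opposite class, but combines them into the **inverse** of the nearest-subspace quadratic form.*

Our contributions are as follows.

1. For unit-norm data filling two independent subspaces of any dimensions, $f^*$ is the unique maximum-margin predictor up to scale. For $K$ classes, we find the exact threshold below which the same solution is optimal.
2. For uniform, equally likely classes of equal dimension and a symmetric initialization (Assumption 1), we determine when infinite-width gradient flow yields a subspace-distance classifier. We prove convergence to $f^*$ for planes, and near-optimality in every dimension when the angles are repeated.
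3. We transfer the margin guarantees to large finite networks and samples. On planes with one small and one large angle, training then produces a fragile classifier although the nearest-subspace rule is robust.

**Notation.** We write $\sigma(a)=\max(a,0)$, $\mathbb B$ for the unit ball, $\dagger$ for the pseudoinverse, and $g$ for a standard Gaussian vector. In estimates, $c$ and $C$ are positive constants that may change between lines.

## 2 SETUP AND DATA GEOMETRY

**Independent subspaces.** Nonzero subspaces $S_1,\dots,S_K\subset\mathbb R^d$ are *independent* if their sum $U$ is direct. Let $P_c$ and $P_U$ be the orthogonal projectors onto $S_c$ and $U$. Let $Q_c$ be the oblique projector onto $S_c$ that vanishes on $U^\perp$ and on the other classes.

The *normal space* $\mathcal N_c=\operatorname{range}Q_c^\top$ consists of the vectors of $U$ orthogonal to all classes other than $c$. The *coherence* is the largest inner product between unit vectors from different normal spaces. For two classes we use labels $\pm$ and set $f^*(x)=\|Q_+x\|-\|Q_-x\|$.

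**Networks and margins.** A *unit-norm network* is a probability measure $\nu$ on $\mathbb S^{d-1}\times\{\pm1\}$. Its output and margin are

$$f_\nu(x)=\int s\,\sigma(\langle z,x\rangle)\,d\nu(z,s),\qquad \gamma(\nu)=\min_{c=\pm}\ \min_{x\in S_c,\ \|x\|=1}c\,f_\nu(x).$$

For $K$ classes, the sign $s$ is replaced by a unit vector $v\in\mathbb R^K$. The margin is then the minimum of $f_c(x)-f_{c'}(x)$ over $c\ne c'$ and unit $x\in S_c$. A network is *selective* if almost every $z$ lies in one of the normal spaces.

**Training dynamics.** Neurons are indexed by a probability space $(\Omega,\pi)$. Each has a sign $s$ and a weight $w=rz$, where $r=\|w\|$. Put

$$f(x)=\int sr\,\sigma(\langle w,x\rangle)\,d\pi,\qquad N=\int r^2d\pi,\qquad \mathcal L=\mathbb E\,e^{-Yf(X)}.$$

Gradient flow on both layers, from a balanced initialization, obeys

$$\dot w\in r\big(\partial H_s(w)-\partial H_{-s}(w)\big),\qquad H_c(w)=\mathbb E\big[\mathbf 1_{Y=c}\,e^{-Yf(X)}\sigma(\langle w,X\rangle)\big].\tag{1}$$

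Here $f$ is held fixed when forming the convex subdifferentials. A solution is a measurable family of absolutely continuous paths, uniformly bounded on bounded time intervals.

If $\pi$ is uniform on $m$ points, $f$ is the usual width-$m$ network with input weights $w/\sqrt m$ and output weights $sr/\sqrt m$. Every balanced Clarke trajectory of that network is global and satisfies (1) (Anonymous, 2027, Propositions 1 and 3, Theorem A.1).

The function $f/N$ is a unit-norm network with mass distribution $\mu=r^2\pi/N$. We denote its margin by $\gamma(t)$.

**Assumption 1 (Symmetric data and initialization).** *The subspaces $S_\pm$ are independent and have the same dimension $k\ge2$, with principal angles $0<\theta_1\le\dots\le\theta_k\le\pi/2$. The label is fair, and $X$ is uniform on the unit sphere of $S_Y$. Each neuron has a fair sign and $w(0)=\varepsilon z$, with $z$ uniform on $\{z\in\mathbb S^{d-1}:\|P_sz\|\ge\eta\}$. The numbers $\varepsilon>0$ and $\eta\in(0,\sin\theta_1)$ are arbitrary.*

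The cutoff $\eta$ removes a neighborhood of the repelling own-class normals. *Infinite width* means that $\pi$ is this initialization law.

**Principal coordinates.** Let $\Theta=\operatorname{diag}(\theta_i)$, and choose orthonormal bases $U_\pm\in\mathbb R^{d\times k}$ with $U_+^\top U_-=\cos\Theta$. With $P_-^\perp=I-P_-$, the columns of $P_-^\perp U_+(\sin\Theta)^{-1}$ are an orthonormal basis of $\mathcal N_+$. Hence

$$\|P_Uz\|=\|(\sin\Theta)^{-1}U_+^\top z\|\qquad\text{for }z\perp S_-,\tag{2}$$

and the nonzero singular values of $Q_\pm$ are $1/\sin\theta_i$.

## 3 MAIN RESULTS

The first two theorems identify the optimum and do not use Assumption 1.

**Theorem 3.1 (Two subspaces).** *For any two independent subspaces, the maximum margin is*

$$\gamma^*=\frac1{\sqrt{2\pi}\,\big(\mathbb E\|Q_+g\|+\mathbb E\|Q_-g\|\big)}.$$

*Every maximizer is selective and has output $\gamma^*f^*$. If $\gamma(\nu_n)\to\gamma^*$, then $f_{\nu_n}\to\gamma^*f^*$ uniformly on $\mathbb B$. Moreover,*

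$$\operatorname{sign}f^*(x)=\operatorname{sign}\,x^\top(P_+-P_-)^\dagger x.\tag{3}$$

For comparison, $\operatorname{dist}(x,S_-)^2-\operatorname{dist}(x,S_+)^2=x^\top(P_+-P_-)x$. On the $i$th principal plane, this matrix has eigenvalues $\pm\sin\theta_i$. The nearest-subspace rule therefore gives most weight to the best-separated directions, and (3) gives most weight to the worst-separated ones.

**Theorem 3.2 ($K$ subspaces).** *Let $S_1,\dots,S_K$ be independent, and put*

$$\gamma_K^*=\frac{\sqrt{K/(K-1)}}{\sqrt{2\pi}\sum_c\mathbb E\|Q_cg\|},\qquad f^*_c(x)=\|Q_cx\|-\frac1K\sum_{c'}\|Q_{c'}x\|.$$

1. *If the coherence is at most $1/(K-1)$, the maximum margin is $\gamma^*_K$. It is attained by a selective network with output $\gamma_K^*(f_c^*)_c$. If the inequality is strict, every maximizer is selective and has this output.*
2. *If the coherence exceeds $1/(K-1)$, no selective network is a maximizer.*

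We next turn to training. Convergence of functions is uniform on $\mathbb B$.

**Theorem 3.3 (Gradient flow).** *Under Assumption 1, the infinite-width flow has a unique global solution, with the following properties.*

1. ***(Alignment and fitting.)*** *After a common finite time, every neuron is exactly orthogonal to the opposite class. The loss tends to zero, and $\gamma(t)\to\gamma_\infty>0$.*
2. ***(Distance classification requires equal angles.)*** *If $\theta_1=\theta_k$, then $f/N\to\gamma^*f^*$, which on $U$ is a positive multiple of $\operatorname{dist}(x,S_-)-\operatorname{dist}(x,S_+)$. If $\theta_1<\theta_k$, no limit point of $f/N$ has the same sign throughout $U$ as $a\operatorname{dist}(x,S_-)-b\operatorname{dist}(x,S_+)$, for any $a,b>0$.*
3. ***(Planes.)*** *If $k=2$, then $\gamma_\infty=\gamma^*$ and $f/N\to\gamma^*f^*$.*
4. ***(Repeated angles.)*** *Suppose the distinct angles $\vartheta_j$ have multiplicities $k_j\ge T\ge2$. Then $\gamma_\infty\ge\sqrt{1-1/T}\,\gamma^*$. For all large $t$ and all $x$,*

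$$\left|\frac{f(x)}{N\gamma(t)}-f^*(x)\right|\le\frac\Lambda T\max_{c=\pm}\|Q_cx\|,\qquad \Lambda=\frac{\sum_jk_j/\sin^2\vartheta_j}{\min_jk_j/\sin^2\vartheta_j}.$$

**Remark 1.** *Take any independent pair of equal dimension, and let each input be a matrix whose $T$ columns lie in its class subspace. The resulting classes $S_\pm\otimes\mathbb R^T$ satisfy the multiplicity condition, with $\Lambda$ independent of $T$. The relative error in part 4 is then $O(1/T)$.*

**Theorem 3.4 (Finite width and finite samples).** *Under Assumption 1, for every $\delta>0$ there are $t_1$ and $m_0$ with the following property. Draw $m\ge m_0$ neurons and $n\ge m_0$ training examples independently. With probability at least $1-\delta$, every Clarke trajectory of the empirical loss satisfies*

$$\gamma(t)\ge\gamma_\infty-\delta\qquad\text{for all }t\ge t_1,$$

*where the margin is measured on the full class spheres. If $k=2$, it also satisfies $\sup_{\mathbb B}|f/N-\gamma^*f^*|\le\delta$ for all $t\ge t_1$.*

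**Corollary 3.5 (Robustness).** *Let Assumption 1 hold with $k=2$, and let $\rho>\sqrt{\sin\theta_1}$. There are four fixed vectors of norm $\rho$ in $U$ such that, at all large times, every data point is misclassified after adding one of them. This holds at infinite width, and on the event of Theorem 3.4 when $\delta$ is small enough. The nearest-subspace rule has robust accuracy at least $1-2\rho/\sin\theta_2$ at radius $\rho$.*

For example, fix $\theta_2$, take $\rho=2\sqrt{\sin\theta_1}$, and let $\theta_1\to0$. The robust accuracy of the trained network is zero, while that of the nearest-subspace rule tends to one.

**Connections with prior work.** Anonymous (2027) identified normal alignment and its mechanism: the opposite class holds a neuron on its activation boundary. We use that mechanism and their formulation of the flow. For two lines, Theorem 3.1 returns their four-neuron distance network. Our results show that their interpretation does not extend to unequal angles, which their theorems do not cover. Xu et al. (2025) study independent subspaces with random, untrained features.

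Convex duality for shallow networks is developed by Bach (2017) and Ergen & Pilanci (2020). Morwani et al. (2024) use dual certificates to identify maximum-margin features on algebraic tasks, and Drabik et al. (2026) solve the univariate problem. Our certificate is specific to subspaces.

Unconditional margin results are known for orthogonally separable data (Phuong & Lampert, 2021) and for symmetric linearly separable data (Lyu et al., 2021). There the limit has two neuron directions, whereas $f^*$ requires a continuum. For such diffuse limits, Chizat et al. (2026) prove local convergence in regression.

Vardi et al. (2022) and Frei et al. (2023) derive non-robustness from many nearly orthogonal points or clusters. Melamed et al. (2023) use perturbations orthogonal to the data. Corollary 3.5 already applies in $\mathbb R^4$, with perturbations inside the data span.

## 4 PHASE I: ALIGNMENT

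**The symmetric field.** We use the time $\tau=\int_0^t\mathcal L$ and write a prime for $d/d\tau$. Call an output *symmetric* if $f(U_+x)=-f(U_-x)$ and this function is invariant under all orthogonal matrices that commute with $\Theta$. These matrices include the coordinate sign changes. Appendix B shows that the infinite-width output is symmetric at all times.

Let $\lambda$ be the probability measure on $\mathbb S^{k-1}$ with density proportional to $e^{-f(U_+x)}$. For a symmetric output,

$$H_c(w)=\mathcal L\,h(U_c^\top w),\qquad h(\alpha)=\tfrac14\int|\langle\alpha,x\rangle|\,d\lambda(x).$$

By symmetry it suffices to follow positive neurons. Put $\alpha=U_+^\top w$, $\beta=U_-^\top w$ and $\hat\alpha=\alpha/r$. Then (1) gives

$$\alpha'=r(a-\cos\Theta\,b),\qquad\beta'=r(\cos\Theta\,a-b),\qquad a\in\partial h(\alpha),\ b\in\partial h(\beta).\tag{4}$$

**Why alignment finishes.** The matrix $\cos\Theta$ is a strict contraction for the norm $h$, so $\|\beta\|$ decreases. Reaching $\beta=0$ also requires that $h$ not degenerate. We obtain this from the finite total dissipation of a smoothed margin.

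## 5 PHASE II: MARGIN MAXIMIZATION

Let $\mu^+$ be the restriction of $2\mu$ to positive neurons, which is a probability measure. After alignment,

$$\frac{f(U_+x+U_-y)}N=F(x)-F(y),\qquad F(x)=\tfrac14\int|\langle\hat\alpha,x\rangle|\,d\mu^+.\tag{5}$$

Distance classification corresponds to $F(x)\propto\|\sin\Theta\,x\|$, and maximum margin to $F(x)\propto\|x\|$. Margin monotonicity alone gives only approximate stationarity. We reach global conclusions by two further arguments.

**Planes.** Since $h$ is convex, the aligned flow expands volume in weight space. The neurons remain in a ball of radius $O(e^\tau)$, which limits the total expansion. The same expansion rate controls $N\int\|\nabla_{\mathbb S}F\|^2d\lambda$, where $N$ grows exponentially. Thus $F$ must become flat wherever the residual has mass. On a circle, this forces $F$ to become constant (Appendix C).

**Repeated angles.** We follow a weighted geometric mean of the block norms of one neuron. The product of its growth rate and the growth rate of $r$ is at least $(1-1/T)(\gamma^*)^2$, for every symmetric residual. This bounds the growth of $N$ from below, and hence the margin (Appendix D).

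## 6 CONCLUSION AND DISCUSSION

**Features and classifiers.** Under Assumption 1, normal alignment holds in every dimension, but it yields a distance classifier only when the angles coincide. Knowing which directions the neurons select is therefore not enough to predict the robustness of the network.

**Limitations.** We do not treat intersecting subspaces, noise, or discrete gradient descent. The dynamical results need the symmetry of Assumption 1, and $m_0$ is not explicit. For $k\ge3$ with unequal angles, we have not proved exact convergence to $\gamma^*f^*$. There we obtain parts 1 and 2 of Theorem 3.3, and part 4 when the angles are repeated.

## AI USE STATEMENT

This manuscript was written by an AI system. Its proofs have not been independently verified, and no experiments were run.

## A PROOFS FOR THE MAXIMUM-MARGIN PROBLEM

*Proof of Theorem 3.2.* Let $\bar e_c$ be the unit vector along $e_c-\mathbf 1/K$. Then $\langle\bar e_c,\bar e_{c'}\rangle=-1/(K-1)$ for $c\ne c'$. Also, $\sqrt{K/(K-1)}\,\langle\bar e_c,y\rangle$ is the average of $y_c-y_{c'}$ over $c'\ne c$. Write $z_c=Q_c^\top z\in\mathcal N_c$, so that $\sum_cz_c=P_Uz$.

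**Upper bound.** Test the margin at the random points $Q_cg\in S_c$. Since $\mathbb E\,\sigma(\langle z,Q_cg\rangle)=\|z_c\|/\sqrt{2\pi}$,

$$\gamma(\nu)\sqrt{\tfrac{K-1}K}\sum_c\mathbb E\|Q_cg\|\le\sum_c\mathbb E\langle\bar e_c,f_\nu(Q_cg)\rangle=\frac1{\sqrt{2\pi}}\int\Big\langle v,\sum_c\|z_c\|\bar e_c\Big\rangle d\nu.\tag{6}$$

Furthermore,

$$\|P_Uz\|^2-\Big\|\sum_c\|z_c\|\bar e_c\Big\|^2=\sum_{c\ne c'}\Big(\langle z_c,z_{c'}\rangle+\frac{\|z_c\|\|z_{c'}\|}{K-1}\Big).\tag{7}$$

The right side is nonnegative if the coherence is at most $1/(K-1)$, or if $z$ lies in a normal space. The integrand in (6) is then at most one. Thus $\gamma(\nu)\le\gamma_K^*$ for all networks under the coherence condition, and for selective networks always.

**Attainment.** We have $\|Q_cx\|=\sqrt{2\pi}\,\mathbb E\,\sigma(\langle Q_c^\top g,x\rangle)$ and $(f_c^*(x))_c=\sqrt{(K-1)/K}\sum_c\|Q_cx\|\bar e_c$. Since $\mathbb E\|Q_c^\top g\|=\mathbb E\|Q_cg\|$, this is a selective network of margin one and total mass $1/\gamma_K^*$. Let $\nu^*$ be its normalization. Its support contains every pair $(z,\bar e_c)$ with $z$ a unit vector of $\mathcal N_c$.

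**Uniqueness.** Suppose the coherence inequality is strict. By (6) and (7), almost every neuron of a maximizer has $z\in\mathcal N_c$ and $v=\bar e_c$ for some $c$. Its output is therefore $\sum_c\phi_c(Q_cx)\bar e_c$, with $\phi_c$ continuous. Equality in (6) gives $\phi_c(x)=\gamma^*_K\sqrt{(K-1)/K}\,\|x\|$ on $S_c$.

**Sharpness.** If some selective network is a maximizer, then so is $\nu^*$. The minimax theorem then gives a probability measure $\zeta$ on triples $(c,c',x)$, with $c\ne c'$ and $x\in S_c$ a unit vector, such that

$$R(z)=\int\sigma(\langle z,x\rangle)(e_c-e_{c'})\,d\zeta\qquad\text{satisfies}\qquad\|R(z)\|\le\gamma_K^*\|z\|.$$

Since $\int\langle v,R(z)\rangle d\nu^*\ge\gamma_K^*$, continuity gives $R(z)=\gamma_K^*\|z\|\bar e_c$ on $\mathcal N_c$. A point $x\in S_c$ is orthogonal to every $z_{c'}$ with $c'\neq c$, so

$$R(z)=\sum_cR(z_c)=\gamma_K^*\sum_c\|z_c\|\bar e_c.$$

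Hence (7) is nonnegative for every $z\in U$. Taking $z$ to be a difference of unit vectors from two normal spaces bounds the coherence by $1/(K-1)$. □

*Proof of Theorem 3.1.* Take $K=2$ and identify $s$ with $v=s(1,-1)/\sqrt2$. This multiplies margins by $\sqrt2$. The normal spaces meet only at zero, so the coherence is less than one. Theorem 3.2 gives the value and the maximizers.

The statement about sequences follows from weak compactness, because weak convergence of $\nu$ implies uniform convergence of $f_\nu$ on $\mathbb B$.

For (3), work on $U$, where $Q_++Q_-=I$. There $Q_+^\top Q_+-Q_-^\top Q_-=Q_+^\top-Q_-$, and

$$(Q_+^\top-Q_-)(P_+-P_-)=Q_+^\top P_++Q_-^\top P_-=Q_+^\top+Q_-^\top=I.$$

This inversion formula is classical (Buckholtz, 1997). It gives $\|Q_+x\|^2-\|Q_-x\|^2=x^\top(P_+-P_-)^\dagger x$. □

## B RESULTS AND PROOFS THAT APPLY IN EVERY DIMENSION

Every solution of (1) satisfies

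$$\dot r=H_s(w)-H_{-s}(w),\qquad-\dot{\mathcal L}=\int(\dot r^2+\|\dot w\|^2)\,d\pi.\tag{8}$$

The first identity is Euler's relation. The second follows by differentiating $f$ and using Fubini's theorem. The choice of ReLU subgradient is irrelevant, because $\langle\dot w,x\rangle=0$ at almost every time when $\langle w,x\rangle=0$.

Write $w'=rV$. Then $\|V\|\le1$, so $\varepsilon e^{-\tau}\le r\le\varepsilon e^\tau$. Also $\tau\le\mathcal L(0)t$. Finally, $\tau\to\infty$ as $t\to\infty$: otherwise $f$ would stay bounded and $\mathcal L$ would be bounded below, a contradiction.

### B.1 Symmetry, stability, and global existence

**Lemma 1 (Inward field).** *If the output in (1) is symmetric, then for a positive neuron $\|\alpha\|$ is nondecreasing and*

$$\tfrac12(\|\beta\|^2)'\le-(1-\cos\theta_1)\,r\,h(\beta).\tag{9}$$

*Once $\beta=0$, it remains zero. From then on every $|\alpha_i|$ is nondecreasing, and*

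$$w'=rP_-^\perp U_+\nabla h(\alpha),\qquad\alpha'=r\sin^2\Theta\,\nabla h(\alpha).\tag{10}$$

*Proof.* The norm $h$ is even in each coordinate, hence nondecreasing in each $|\alpha_i|$. Every subgradient $a$ of $h$ therefore satisfies

$$\langle\cos\Theta\,a,y\rangle\le h(\cos\Theta\,y)\le\cos\theta_1\,h(y)\qquad\text{for all }y.$$

Together with (4) and Euler's relation, this proves the first two claims. When $\beta\equiv0$, the velocity equals its projection onto $S_-^\perp$, which gives (10). The norm $h$ is differentiable away from zero because $\lambda$ has a density, and $\alpha_i\partial_ih\ge0$. □

**Lemma 2 (Stability).** *Let $H_\pm$ be formed from the population and a bounded output. Let $w$ solve (1) with $\|P_sw\|\ge c$. Let $\tilde w$ solve the same inclusion with an additive error of norm at most $\Delta$. While both paths are bounded,*

$$\tfrac d{dt}\|w-\tilde w\|\le C(\|w-\tilde w\|+\Delta).$$

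*Proof.* The two activation patterns differ only where $|\langle w,X\rangle|\le\|w-\tilde w\|$. Within class $s$, this event has probability at most $C\|w-\tilde w\|/\|P_sw\|$. So the subgradients of $H_s$ differ by at most $C\|w-\tilde w\|$.

The subgradients $b,\tilde b$ of the convex function $H_{-s}$ satisfy $\langle w-\tilde w,b-\tilde b\rangle\ge0$, and they enter (1) with a minus sign. Finally, $|r-\tilde r|\le\|w-\tilde w\|$. □

**Proposition 3.** *The infinite-width flow has a unique global solution, and its output is symmetric.*

*Proof.* Prescribe a bounded, continuous, symmetric output on a short time interval. Each neuron's inclusion has a solution, since its right side is upper semicontinuous with compact convex values and linear growth. Lemma 1 gives $\|P_sw\|\ge\varepsilon\eta$. By Lemma 2, the solution is unique and Lipschitz in its initial value.

Consider the linear maps that fix $U^\perp$ and either exchange $U_+$ with $U_-$ or send $U_\pm$ to $U_\pm O$, where $O$ is orthogonal and commutes with $\Theta$. These maps are orthogonal. They preserve the data and initialization laws, provided the exchange also flips labels and signs. By uniqueness of the neuron paths, the output they generate is again symmetric.

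By Lemma 2, the map from prescribed to generated outputs is a contraction in the supremum norm on a short interval. Its fixed point solves (1). The bound $r\le\varepsilon e^{\mathcal L(0)t}$ permits continuation for all time. Comparing any other solution with this one through Lemma 2 and Gronwall's inequality proves uniqueness. □

### B.2 A monotone margin

The next lemma adapts the smoothed margin of Lyu & Li (2020) to populations. It applies to any training law on unit vectors that satisfies

$$\mathbb P(Y=y,\ \|X-x\|\le\rho)\ge\rho^B\qquad\text{for }(x,y)\in\operatorname{supp}\mathbb P,\ 0<\rho\le\tfrac12.\tag{11}$$

For our population, the left side is at least $2\rho^{B_0}$ for some $B_0(k)$. We fix $B=3B_0$. Let $\gamma_{\mathbb P}$ be the margin of $f/N$ on the support of $\mathbb P$, and put

$$\ell=-\log\mathcal L,\qquad q=\int\langle z,V\rangle\,d\mu,\qquad\mathcal D=\int\|V-qz\|^2d\mu,$$

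$$\tilde\gamma=\frac\ell N-(B+2)\int_N^\infty\frac{\log(2+u)}{u^2}\,du.$$

**Lemma 4.** *Under (11), every solution has $\tilde\gamma\le\gamma_{\mathbb P}\le q\le\ell/N$ and $N'=2qN$. Once $\tilde\gamma$ is positive, it is nondecreasing. In that case these four quantities converge to a common positive limit, and $\int^\infty\mathcal D\,d\tau<\infty$.*

*Proof.* By (8), $N'=2qN$, and $Nq$ is the mean of $Yf$ under the probability measure $e^{-Yf}\mathbb P/\mathcal L$. Hence $q\ge\gamma_{\mathbb P}$. The relative entropy of this measure with respect to $\mathbb P$ is $\ell-Nq$, so $q\le\ell/N$.

The output is $N$-Lipschitz. Applying (11) at a point of minimum margin, with $\rho=1/(2+N)$, gives

$$\ell\le N\gamma_{\mathbb P}+(B+2)\log(2+N).\tag{12}$$

This implies $\tilde\gamma\le\gamma_{\mathbb P}$.

By (8) and Jensen's inequality, $\ell'\ge N(2q^2+\mathcal D)$. Therefore

$$\tilde\gamma'\ge\mathcal D+2q\Big(q-\frac\ell N+\frac{(B+2)\log(2+N)}N\Big).$$

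The bracket is nonnegative by (12). So $\tilde\gamma'\ge\mathcal D$ while $\tilde\gamma>0$, and $N$ grows exponentially. The remaining claims follow from $\tilde\gamma\le1$ and $\ell/N-\tilde\gamma\to0$. □

### B.3 Positive margin and finite-time alignment

*Proof of Theorem 3.3, part 1.* **A set of neurons aligns early.** Choose a unit vector $z_0\in\mathcal N_+$ such that all coordinates of $U_+^\top z_0$ are nonzero. By (2), $\|P_+z_0\|\ge\sin\theta_1>\eta$.

On bounded time intervals the density of $\lambda$ is bounded below, so $h\ge c\|\cdot\|$. By (9), a positive neuron starting within a small distance $\delta$ of $\varepsilon z_0$ aligns in time $O(\delta)$, and it moves only $O(\delta)$ before then. Lemma 1 now gives a set $\Omega_0$ with $\pi(\Omega_0)>0$ on which

$$\beta=0,\qquad\min_i|\alpha_i|\ge c\qquad\text{for all }\tau\ge1.\tag{13}$$

**The margin becomes positive.** Since $\sum_ih(e_i)\ge1/4$, every neuron in $\Omega_0$ has

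$$r'=h(\alpha)\ge\max_i|\alpha_i|h(e_i)\ge c.$$

By (8), $\ell$ grows at least linearly in $\tau$.

Suppose $\tilde\gamma$ were never positive. Then $\ell\le C\log(2+N)$, and $N'\le2\ell$ would give $N=O(\tau^2)$. It would follow that $\ell=O(\log\tau)$, a contradiction. Lemma 4 thus gives $\gamma(t)\to\gamma_\infty>0$ and $\mathcal L\to0$.

**All neurons align.** By (4), $|(U_+^\top V)_i|\le2h(e_i)$. Hence $q|\hat\alpha_i|\le2h(e_i)+\|V-qz\|$. We also have

$$\gamma(t)\le f(U_+e_i)/N\le\int_{s=+}|\hat\alpha_i|\,d\mu.$$

The positive neurons have mass $1/2$, so integration gives $q\gamma(t)\le h(e_i)+\sqrt{\mathcal D}$ at large times. As $\mathcal D$ is integrable,

$$\min_ih(e_i)\ge\gamma_\infty^2/2\qquad\text{outside a set of times $\tau$ of finite measure.}\tag{14}$$

Whenever this bound holds, $h\ge c\|\cdot\|$. Then (9) and $r\ge\varepsilon\eta$ show that $\|\beta\|$ decreases at a speed bounded below, until it vanishes. It never increases and is initially at most $\varepsilon$. All neurons therefore align by a common time $\tau_1$. □

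### B.4 Equal and unequal angles

**Lemma 5.** *If $F\to\gamma_\infty\|\cdot\|$ along some sequence of times tending to infinity, then $\gamma_\infty=\gamma^*$ and $f/N\to\gamma^*f^*$.*

*Proof.* By (2) and (5),

$$\mathbb E\,F\big((\sin\Theta)^{-1}g\big)=\frac1{2\sqrt{2\pi}}\int\|P_Uz\|\,d\mu^+.$$

The components of $w$ in $U^\perp$ are constant and $N\to\infty$, so the last integral tends to one. Hence $\gamma_\infty\,\mathbb E\|Q_+g\|=1/(2\sqrt{2\pi})$, which says that $\gamma_\infty=\gamma^*$. Theorem 3.1 gives convergence along the whole trajectory. □

*Proof of Theorem 3.3, part 2.* The point $U_+x+U_-y$ has distance $\|\sin\Theta\,x\|$ from $S_-$ and $\|\sin\Theta\,y\|$ from $S_+$. If all angles are equal, symmetry makes $F$ radial, and Lemma 5 applies.

Now let $\theta_1<\theta_k$. Suppose a limit point $F_\infty(x)-F_\infty(y)$ has the sign of $a\|\sin\Theta\,x\|-b\|\sin\Theta\,y\|$. Taking $x=y$ gives $a=b$. Comparing zero sets then shows that $F_\infty$ is a positive multiple of $\|\sin\Theta\,x\|$. All its minimizers on the unit sphere have $x_k=0$.

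The function $F$ is Lipschitz in $\tau$. We may therefore shift the sequence of times by $o(1)$ so that (14) holds along it. Since $\int F\,d\lambda=q\to\gamma_\infty$, the measures $\lambda$ concentrate on the minimizers of $F_\infty$. Then $h(e_k)\to0$, contradicting (14). □

## C PROOFS SPECIFIC TO TWO PLANES

Let $k=2$. Multiply each neuron by an independent scalar $R$ with $\mathbb ER^2=1$, whose law has a bounded density and compact support in $(0,\infty)$. By homogeneity, the new paths still solve (1). The output and the mass distribution of directions are unchanged. We may therefore assume that $w(0)$ has a bounded density in $\mathbb R^d$.

### C.1 The aligned neurons have a bounded density

**Lemma 6.** *At time $\tau_1$, the law of the positive neurons has a bounded density on $S_-^\perp$.*

*Proof.* Put $p=P_-^\perp w$, so that $(p,\beta)$ are orthogonal coordinates. On $[0,\tau_1]$, the velocity $p'=rP_-^\perp U_+\nabla h(\alpha)$ is Lipschitz in $w$, by the proof of Lemma 2. That lemma also bounds the growth of $\|w-\tilde w\|$. Hence there is $\delta>0$, with $\tau_1/\delta$ an integer, such that any two neurons satisfy

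$$\beta(a)=\tilde\beta(a)\quad\Longrightarrow\quad\|p(b)-\tilde p(b)\|\ge\tfrac12\|p(a)-\tilde p(a)\|\tag{15}$$

whenever $0\le a\le b\le\min(a+2\delta,\tau_1)$.

Consider the neurons that align during $(j\delta,(j+1)\delta]$, and let $a=\max(j-1,0)\,\delta$. If $a>0$, then (9) implies $\|\beta\|\ge c\delta$ on $[0,a]$. Both class terms of the field are then Lipschitz between any two of these neurons. So the map $w(0)\mapsto w(a)$ has a Lipschitz inverse, and the group has a bounded density in $\mathbb R^d$ at time $a$.

On each slice where $\beta(a)$ is constant, (15) shows that $p(a)\mapsto p((j+1)\delta)$ has a $2$-Lipschitz inverse. Integrating over the bounded range of $\beta(a)$ gives a bounded density on $S_-^\perp$ at time $(j+1)\delta$. Afterwards $\beta=0$, so (15) can be iterated up to $\tau_1$. There are finitely many groups. □

### C.2 Volume expansion controls the slope

Let $\phi$ be the angle on the unit circle, and let $\perp$ denote rotation by $\pi/2$. Put $\omega=\alpha/\|\alpha\|$, and let $\mathfrak m$ be the image of $\|\hat\alpha\|\mu^+$ under $\omega$. This measure is even. By Lemma 6 and (15) on later bounded intervals, it has no atoms, so $F$ is $C^1$ on the circle.

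Write $\lambda(x)\propto e^{-NF(x)}$ for the density of $\lambda$. Since $(\partial_\phi^2+1)|\cos\phi|=2(\delta_{\pi/2}+\delta_{-\pi/2})$,

$$(\partial_\phi^2+1)h(\omega)=\lambda(\omega^\perp),\qquad(\partial_\phi^2+1)F=\mathfrak m^\perp.\tag{16}$$

**Lemma 7.** $\displaystyle\int_{\tau_1}^\infty\!\!\int(\partial_\phi F)^2\,d\lambda\,d\tau<\infty.$

*Proof.* **The divergence dominates the slope.** The field (10) is $C^1$ on $\{w\in S_-^\perp:\alpha\ne0\}$. By (16), its divergence is

$$\operatorname{div}=h(\hat\alpha)+\frac{\lambda(\omega^\perp)\,\|\sin\Theta\,\omega^\perp\|^2}{\|\hat\alpha\|}\ge\sin^2\theta_1\,\lambda(\omega^\perp).$$

Integration by parts and (16) give

$$N\int(\partial_\phi F)^2d\lambda=\int\lambda\,\partial_\phi^2F\le\int\lambda(\omega^\perp)\,d\mathfrak m\le\frac1{\sin^2\theta_1}\int\operatorname{div}\,d\mu^+.\tag{17}$$

**The available volume limits the divergence.** Along each neuron, let $J(\tau)=\int_{\tau_1}^\tau\operatorname{div}\ge0$. The flow from time $\tau_1$ is injective and has Jacobian $e^{J}$. It maps the neurons into a ball of radius $Ce^\tau$. Lemma 6 and a change of variables give

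$$\int_{s=+}e^{J(\tau)}d\pi\le Ce^{d\tau}.$$

For integers $j\ge\max(\tau_1,1)$ we have $\mu_j^+\le Ce^{4j}\pi$. Jensen's inequality yields

$$\int J(j+1)\,d\mu_j^+\le\log\int e^{J(j+1)}d\mu_j^+\le Cj.$$

Since $\mu_\tau^+\le e^4\mu_j^+$ for $\tau\in[j,j+1]$, we obtain $\int_j^{j+1}\!\int\operatorname{div}\,d\mu^+_\tau\,d\tau\le Cj$. Insert this in (17) and sum over $j$, using the exponential growth of $N$. □

### C.3 Identification of the limit

*Proof of Theorem 3.3, part 3.* **Stationarity in both variables.** By Lemmas 4 and 7, there are times $\tau_n\to\infty$ at which both $\mathcal D$ and $\int(\partial_\phi F)^2d\lambda$ tend to zero. Also $F\ge\gamma(t)$ on the circle, and $\int F\,d\lambda\to\gamma_\infty$. With (10), these facts give

$$\int\|\nabla F_n(x)-\gamma_\infty x\|\,d\lambda_n\to0,\qquad\int\|\sin^2\Theta\,\nabla h_n(\omega)-\gamma_\infty\hat\alpha\|\,d\mu_n^+\to0.\tag{18}$$

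Pass to a subsequence on which $F_n\to F_\infty\ge\gamma_\infty$ uniformly on the circle. By Lemma 5, it suffices to show that $F_\infty=\gamma_\infty$ there.

**An arc with no residual.** Suppose $F_\infty>\gamma_\infty$ on a nondegenerate closed arc $I_0$. By (18), we can choose $\delta_n\to0$ such that the open set

$$\mathcal B_n=\{x\in\mathbb S^1:\|\nabla F_n(x)-\gamma_\infty x\|>\delta_n\}$$

satisfies $\lambda_n(\mathcal B_n)\to0$. Euler's relation gives $I_0\subset\mathcal B_n$ for large $n$.

Let $I_n$ be the component of $\mathcal B_n$ containing $I_0$. The complement of $\mathcal B_n$ is nonempty and centrally symmetric. So $I_n$ is an arc of length at most $\pi$ whose endpoints lie outside $\mathcal B_n$. Pass to a subsequence on which these endpoints converge.

**The corresponding neurons concentrate at one point.** Differentiating the integral formulas for $h$ and $F$ shows that, for any arc $I$,

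$$\operatorname{diam}\nabla h(I^\perp)\le\lambda(I),\qquad\operatorname{diam}\nabla F(I)\le\mathfrak m(I^\perp).\tag{19}$$

Along a further subsequence, $\nabla h_n$ therefore converges uniformly on $I_n^\perp$ to a constant. By (18), there is a fixed vector $\bar\alpha$ such that

$$\int_{\omega\in I_n^\perp}\|\hat\alpha-\bar\alpha\|\,d\mu_n^+\to0.$$

Choose a unit vector $y$ with $\bar\alpha=\|\bar\alpha\|y^\perp$. If $\omega$ lies outside a fixed neighborhood $W$ of $y^\perp$, then $\|\hat\alpha\|\le C_W\|\hat\alpha-\bar\alpha\|$. Hence $\mathfrak m_n(I_n^\perp\setminus W)\to0$ for every such $W$.

**Contradiction.** Take $x_0\in I_0\setminus\{y\}$. It divides the limiting arc into two closed arcs, at least one of which omits $y$. Let $x_n$ be the endpoint of $I_n$ on that side. By (19), $\nabla F_n(x_0)-\nabla F_n(x_n)\to0$. Since $x_n\notin\mathcal B_n$,

$$F_\infty(x_0)=\lim\langle\nabla F_n(x_0),x_0\rangle=\gamma_\infty\lim\langle x_n,x_0\rangle\le\gamma_\infty.$$

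This contradicts the choice of $I_0$. □

## D PROOFS FOR REPEATED ANGLES

Let $\xi_n$ denote the first coordinate of a uniform point on $\mathbb S^{n-1}$, and put $c_T=\mathbb E|\xi_T|$. For a nonzero vector $y$ with nonnegative entries, define $A(y)=\mathbb E\big|\sum_jy_j\xi_{k_j}\big|$, with independent summands.

**Lemma 8.** *If every $k_j\ge T\ge2$, then*

$$A(y)\le\sqrt T\,c_T\Big(\sum_j\frac{y_j^2}{k_j}\Big)^{1/2},\qquad A(y)\,\partial_jA(y)\ge(T-1)\,c_T^2\,\frac{y_j}{k_j}.$$

*Proof.* We use a lifting familiar from Khintchine inequalities (König & Kwapień, 2001). For $n\ge T$, the variable $\xi_n$ is a coordinate of a rotation-invariant vector in $\mathbb R^T$. The same is true of any weighted sum $Z$ of independent such variables. So $Z$ has the law of $R\xi_T$, with $R\ge0$ independent of $\xi_T$. In particular,

$$\mathbb E|Z|=c_T\,\mathbb ER\le c_T\sqrt{T\,\mathbb EZ^2},$$

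which is the first claim.

For the second claim, we may assume $y_j>0$. The density $p_n(t)\propto(1-t^2)_+^{(n-3)/2}$ of $\xi_n$ satisfies $\frac d{dt}p_{n+2}=-nt\,p_n$. Also $c_T=2p_T(0)/(T-1)$. With $W=\sum_{i\ne j}y_i\xi_{k_i}$, we obtain

$$\partial_jA=\mathbb E\big[\xi_{k_j}\operatorname{sign}(y_j\xi_{k_j}+W)\big]=\frac2{k_j}\,\mathbb E\,p_{k_j+2}(W/y_j)=\frac{2y_j}{k_j}\,p_Z(0),$$

where $p_Z$ is the continuous density of $Z=y_j\xi_{k_j+2}+W$.

Represent this $Z$ as $R\xi_T$. Fatou's lemma and Jensen's inequality give

$$p_Z(0)\ge p_T(0)\,\mathbb ER^{-1}\ge\frac{p_T(0)\,c_T}{\mathbb E|Z|}.$$

In law, $\xi_{k_j+2}$ is $\xi_{k_j}$ times an independent factor in $[0,1]$. Since $A$ is nondecreasing in $y_j$, we have $\mathbb E|Z|\le A(y)$. This proves the second claim. □

*Proof of Theorem 3.3, part 4.* Let $\alpha_{[j]}$ and $x_{[j]}$ be the blocks belonging to the angle $\vartheta_j$. Put

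$$\kappa=\sum_j\frac{k_j}{\sin^2\vartheta_j},\qquad u_j^*=\frac{k_j}{\kappa\sin^2\vartheta_j},\qquad\gamma_T=\frac{\sqrt{T-1}\,c_T}{4\sqrt\kappa}.$$

**Growth of one neuron.** Rotation invariance in each block gives $h(\alpha)=\frac14\int A(y)\,d\lambda(x)$, where $y_j=\|\alpha_{[j]}\|\|x_{[j]}\|$. For a neuron in $\Omega_0$, set $\Phi=\sum_ju_j^*\log\|\alpha_{[j]}\|$. This is bounded below for $\tau\ge1$ by (13).

Equation (10), Lemma 8 and Jensen's inequality give

$$\Phi'\ge\frac{r(T-1)c_T^2}{4\kappa}\int\frac{\sum_j\|x_{[j]}\|^2}{A(y)}\,d\lambda\ge\frac{r\,\gamma_T^2}{h(\alpha)}.$$

Since $(\log r)'=h(\alpha)/r$, it follows that $(\Phi+\log r)'\ge2\gamma_T$. But $\Phi\le\log r$, so $\log r\ge\gamma_T\tau-C$ on $\Omega_0$. Thus $\log N\ge2\gamma_T\tau-C$. Because $(\log N)'=2q\to2\gamma_\infty$, we conclude that $\gamma_\infty\ge\gamma_T$.

**Comparison with the optimum.** Let $a_n=\mathbb E\|g\|/\sqrt n$ in dimension $n$. The mean of $n\ge T$ squares is the average of the means over all subsets of size $T$. Concavity of the square root therefore gives $a_n\ge a_T$.

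Jensen's inequality, applied to the vector of block norms, now gives $\mathbb E\|(\sin\Theta)^{-1}g\|\ge a_T\sqrt\kappa$. Since $\sqrt T\,c_Ta_T=\sqrt{2/\pi}$,

$$\gamma^*\le\frac{\sqrt T\,c_T}{4\sqrt\kappa}=\frac{\gamma_T}{\sqrt{1-1/T}}.$$

This proves the margin bound.

**The predictor.** On the probability simplex, define the concave function

$$G(u)=\frac{\sqrt T\,c_T}4\int\Big(\sum_j\frac{\|\hat\alpha_{[j]}\|^2u_j}{k_j}\Big)^{1/2}d\mu^+.$$

If $x$ is a unit vector and $u_j=\|x_{[j]}\|^2$, Lemma 8 gives $\gamma(t)\le F(x)\le G(u)$. By (2), $G(u^*)\le\gamma_T/\sqrt{1-1/T}$. For $T\ge2$ we have $(1-1/T)^{-1/2}<1+1/T$. So $G(u^*)\le(1+1/T)\gamma(t)$ at all large times.

Since $\min_ju_j^*=1/\Lambda$, for every $u$ we can write $u^*=\Lambda^{-1}u+(1-\Lambda^{-1})\tilde u$ with $\tilde u$ in the simplex. Concavity gives

$$G(u)-\gamma(t)\le\Lambda\big(G(u^*)-\gamma(t)\big)\le\Lambda\gamma(t)/T.$$

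Therefore $\|x\|\le F(x)/\gamma(t)\le(1+\Lambda/T)\|x\|$, and (5) completes the proof. □

## E FINITE NETWORKS AND ROBUSTNESS

*Proof of Theorem 3.4.* Choose $t_1$ at which the infinite-width flow has $\tilde\gamma>\max(0,\gamma_\infty-\delta/2)$. We compare the flows up to $t_1$ by the usual coupling (Mei et al., 2018), and then apply Lemma 4. All $o(1)$ terms tend to zero in probability as $m,n\to\infty$.

**Sampling the field.** Let $\hat H_c$ be the empirical version of $H_c$, formed with the infinite-width output $f$. Halfspaces form a VC class, and the outputs for $t\le t_1$ are equicontinuous. Hence the empirical mean of

$$\mathbf 1_{Y=c}\,e^{-Yf(X)}\,\mathbf 1_{\langle w,X\rangle>0}\,X$$

converges to its expectation uniformly in $w$ and $t\le t_1$.

Almost surely, at most $k-1$ samples of class $c$ lie on the activation boundary of any $w$ with $P_cw\ne0$. If $P_cw=0$, the two subdifferentials have support functions $\hat H_c$ and $H_c$, which are uniformly close on $\mathbb B$. In both cases, uniformly,

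$$\partial\hat H_c(w)\subset\partial H_c(w)+o(1)\mathbb B.$$

**Coupling.** Pair each finite-network neuron $\tilde w_j$ with the infinite-width neuron $w_j$ that has the same initial condition. Both are bounded on $[0,t_1]$ by (8). By the uniform law of large numbers, the finite output $\tilde f$ satisfies

$$\sup_{\mathbb B}|\tilde f-f|\le C\max_j\|\tilde w_j-w_j\|+o(1).$$

Lemma 2 thus applies with $\Delta=C\max_j\|\tilde w_j-w_j\|+o(1)$. Gronwall's inequality gives $\max_j\|\tilde w_j-w_j\|=o(1)$, simultaneously for all Clarke trajectories. Their values of $N$, $\mathcal L$ and $\tilde\gamma$ at time $t_1$ therefore converge to the infinite-width values.

**All later times.** With probability tending to one, the empirical and population masses of all labeled balls differ by at most $n^{-1/3}$. Consider a ball of radius $\rho\le1/2$ centered at a sample. If $\rho^{B_0}\ge n^{-1/3}$, its empirical mass is at least $\rho^{B_0}$. Otherwise its mass is at least $1/n>\rho^{3B_0}$.

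So the empirical law satisfies (11) with the same $B$. Lemma 4 keeps the training margin above $\gamma_\infty-\delta/2$ for all $t\ge t_1$. With probability tending to one, the samples are also $\delta/2$-dense in the class spheres. Since $f/N$ is $1$-Lipschitz, $\gamma(t)\ge\gamma_\infty-\delta$.

For $k=2$, apply this conclusion with a smaller $\delta$, and use $\gamma_\infty=\gamma^*$ and Theorem 3.1. □

*Proof of Corollary 3.5.* Let $D=P_+-P_-$, and let $e$ be a unit eigenvector with eigenvalue $-\sin\theta_1$. A unit vector $x\in S_+$ has $x^\top D^\dagger x=1$. Choose the sign of $e$ so that $\langle e,x\rangle\ge0$. Then

$$(x+\rho e)^\top D^\dagger(x+\rho e)\le1-\rho^2/\sin\theta_1<0.$$

By (3) and compactness, $f^*$ is negative and bounded away from zero at all these perturbed points. Any normalized output sufficiently close to $\gamma^*f^*$ is negative there too, so Theorems 3.3 and 3.4 apply. For the negative class, use the eigenvalue $+\sin\theta_1$.

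The nearest-subspace rule is correct throughout the ball of radius $\rho$ around $U_\pm x$ whenever $\|\sin\Theta\,x\|>2\rho$. This condition fails only if $|x_2|\le2\rho/\sin\theta_2$. On the unit circle, that event has probability at most $2\rho/\sin\theta_2$. □
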